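# Hardness of Covering Partially Ordered Items on Graphs of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *covering partially ordered items* (CPO), the vertices of a directed graph $G=(V,E)$ have sizes, and $V$ must be covered by the fewest sets that are closed under predecessors and have total size at most $k$. Doron-Arad, Kortsarz, Naor, Schieber and Shachnai gave a greedy 2-approximation for out-trees and suggested that the approach may extend to bounded treewidth. We determine, up to the constant in the exponent, what an efficient extension must lose.

Assuming the Exponential Time Hypothesis (ETH), there is a constant $\gamma>0$ such that CPO on graphs of treewidth $w$ has no $2^{\gamma w}$-approximation, even in time $|V|^{O(2^{\gamma w})}$. This holds for acyclic graphs with unit sizes and with in-degrees and out-degrees at most 2. Conversely, given a tree decomposition of width $w$, a greedy algorithm achieves ratio $O(4^w)$ in time polynomial in the input length. Unconditionally, the worst integrality gap of the configuration LP at treewidth $w$ is $2^{\Theta(w)}$. The lower bounds come from a reduction that embeds any Set Cover instance with $m$ sets into treewidth $O(\log m)$ and preserves approximation ratios exactly.

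## 1 Introduction

When items that depend on one another are distributed among bins, each bin must hold everything its items depend on. Doron-Arad et al. [4] modeled this as *covering partially ordered items* (CPO). The input is a directed graph $G=(V,E)$, a capacity $k\in\mathbb N$, and sizes $s:V\to\{0,\dots,k\}$. A set $C\subseteq V$ is *closed* if no arc enters it from outside. It is a *configuration* if, in addition, $s(C)\le k$. The task is to cover $V$ with the minimum number, OPT, of configurations. We consider only instances that have a cover.

For out-trees, [4] gives a 2-approximation and shows that an asymptotic ratio below $3/2$ is NP-hard to achieve. This case has also been studied as virtual machine packing with tree sharing, and as distance-constrained vehicle routing on trees. In those settings, Sindelar et al. [15] obtained ratio 3 and Nagarajan and Ravi [12] obtained ratio 2. Dufay et al. [5] obtained a ratio of about $1.691+\varepsilon$ in pseudo-polynomial time.

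The authors of [4] expect CPO to be hard on general graphs. Their reason is that choosing one most profitable configuration, which for unit sizes is the *rule caching problem* (RCP), is as hard as densest $k$-subhypergraph. They name bounded treewidth as a setting where their greedy method might still work, and they ask about the hardness of CPO on other graph classes.

Small treewidth does look promising, since dynamic programming solves RCP exactly in time $2^{O(w)}$ times a polynomial. To our knowledge, the only approximation lower bound for CPO in this setting is the factor $3/2$ inherited from trees.

### 1.1 Our results

Treewidth and pathwidth refer to the underlying undirected graph, and $\log$ is to base 2. An instance is *plain* if $G$ is acyclic, all sizes are 1, and all in-degrees and out-degrees are at most 2. Our main result says that either the ratio or the exponent of the running time must be exponential in the width.

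**Theorem 1.1.** *Assuming ETH, there is a constant $\gamma>0$ such that no algorithm approximates CPO on graphs of treewidth $w$ within $2^{\gamma w}$ in time $|V|^{O(2^{\gamma w})}$. This holds even for plain instances given with a path decomposition of width $w$.*

In particular, ETH rules out a ratio of $2^{o(w)}$ in time $2^{2^{o(w)}}|V|^{O(1)}$. The theorem concerns growth in $w$. It does not exclude a small ratio for each fixed $w$ at a larger cost in time.

Doubly exponential lower bounds in the treewidth are known for the exact solution of several problems in NP (see Foucaud et al. [7]). Here such a bound holds even with an exponential approximation factor. That factor is optimal up to the value of $\gamma$, as the next theorem shows. Let LP be the value of the *configuration LP*

$$\min\Big\{\sum_C y_C \;:\; \sum_{C\ni v}y_C\ge1\ \ \forall v\in V,\quad y\ge0\Big\},$$

where $C$ ranges over the configurations.

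**Theorem 1.2.** *Given a CPO instance and a tree decomposition of width $w$, a cover by at most $4^{w+5}\cdot\mathrm{LP}$ configurations can be found in polynomial time. The polynomial does not depend on $w$.*

If no decomposition is given, one of width at most $2w+1$ can be computed in time $2^{O(w)}|V|$ [10].

All our lower bounds use the following reduction. Its main feature is that the width does not depend on the number of elements.

**Theorem 1.3.** *A Set Cover instance with $m\ge2$ sets, $N\ge 1$ elements and optimum $\tau$ can be transformed in polynomial time into a CPO instance with $\mathrm{OPT}=q\tau$, where $q=32^{\lceil\log m\rceil}$. The graph is acyclic, has sizes in $\{0,1\}$, and has between $Nm$ and $Nm^{O(1)}$ vertices. Deleting $20\lceil\log m\rceil$ of its vertices leaves a disjoint union of stars.*

Theorems 1.2 and 1.3 give a result that needs no complexity assumption.

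**Theorem 1.4.** *The supremum of $\mathrm{OPT}/\mathrm{LP}$ over instances of treewidth at most $w$ lies between $2^{w/20-3}$ and $4^{w+5}$.*

Finally, we express the bounds in terms of $|V|$. For treewidth $o(\log\log|V|)$, Theorem 1.2 gives ratio $(\log|V|)^{o(1)}$ in polynomial time. Just beyond this range, CPO becomes nearly as hard as Set Cover.

**Theorem 1.5.**

1. *Assuming ETH, for every $\eta\in(0,1)$ there is a constant $c$ such that plain instances of pathwidth at most $c\log\log|V|$ have no polynomial-time $(\log|V|)^{1-\eta}$-approximation.*
2. *There are constants $c,c'>0$ such that approximating plain instances of pathwidth at most $c\log|V|$ within $c'\log|V|$ is NP-hard.*
3. *For every constant $c$, instances of treewidth at most $c\log|V|$ have a polynomial-time $(1+\ln|V|)$-approximation.*

RCP is solvable in polynomial time on all the graphs in Theorem 1.5. So CPO has a source of hardness that is separate from RCP.

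**Techniques:** In the reduction, the capacity is slightly below the total size, so a configuration is best described by what it omits. The omitted vertices should name one set of the Set Cover instance, and this name must reach all elements through a separator of logarithmic size. Encoding names by subsets of a small separator is a known device [7].

The difficulty here is that a configuration can combine omissions belonging to several names, and it then corresponds to no set. We allow such configurations but make them useless. We place a copy of the universe at every point of a hypercube, and give each set its own partition of the cube into subcubes. A configuration that mixes names is confined to the intersection of two subcubes, which is too small to help. Subcube encodings of Set Cover have been used for DNF minimization [1, 6]. Our coordinate sets form a design in the sense of Nisan and Wigderson [14].

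The algorithm merges pieces of the decomposition greedily, in the manner of Frederickson's tree partitions [8]. As in the tree analyses of [12, 4], we bound the optimum by counting groups of vertices that do not fit into one configuration. We do this by charging the groups to a minimum spanning tree whose nodes are configurations.

**Organization:** Section 2 gives the reduction and the lower bounds. Section 3 gives the upper bounds, and Section 4 lists open problems. Appendix A handles unit sizes and bounded degrees. Appendix B derives the hard Set Cover instances from known PCP theorems.

## 2 A Reduction from Set Cover to CPO

For $X\subseteq V$, let $\mathrm{Anc}(X)$ be the set of vertices that have a directed path, possibly of length zero, to $X$. This is the smallest closed set containing $X$. We write $[t]=\{1,\dots,t\}$.

Fix sets $S_1,\dots,S_m$ with union $U$, where $|U|=N$. Put $D=\lceil\log m\rceil$, $L=5D$ and $q=2^L$.

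### 2.1 The Construction

Choose words $c_1,\dots,c_m\in\{0,1\}^L$ at pairwise Hamming distance at least $D$. A ball of radius $D$ has at most $(5e)^D<16^D$ words. Greedy selection therefore finds at least $32^D/16^D\ge m$ such words, in time $m^{O(1)}$.

Let $J=[L]\times\{0,1\}$ and $I_j=\{(i,c_j(i)):i\in[L]\}$. Then $|I_j|=L$, and $|I_j\cup I_{j'}|\ge L+D$ for $j\ne j'$.

Let $\Theta=\{0,1\}^J$, with the uniform probability measure. A *cell of index $j$* is a pair $Q=(j,\alpha)$ with $\alpha\in\{0,1\}^{I_j}$. We identify it with the set of points $\theta\in\Theta$ that agree with $\alpha$ on $I_j$.

**Observation 2.1.** *For each $j$, the $q$ cells of index $j$ partition $\Theta$, and each has measure $1/q$. Any two distinct cells intersect in measure at most $1/(mq)$.*

Indeed, distinct cells with the same index are disjoint. Cells with different indices together fix at least $L+D$ coordinates.

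**Vertices and arcs:** The graph has four kinds of vertices.

- There is a *hub* $h(z,b)$ for each $z\in J$ and $b\in\{0,1\}$.
- There is an *element vertex* $x$ for each $x\in U$.
- There is an *item* $(x,\theta)$ for each $x\in U$ and $\theta\in\Theta$. It receives an arc from $x$, and an arc from $h(z,\theta(z))$ for every $z\in J$.
- There is a *guard* $g(x,Q)$ for each $x\in U$ and each cell $Q=(j,\alpha)$. It sends an arc to $h(z,1-\alpha(z))$ for every $z\in I_j$. If $x\notin S_j$, it also sends an arc to $x$.

**Sizes and capacity:** Guards have size 1, and all other vertices have size 0. There are $mqN$ guards, and we set
$$k=mqN-N.$$
Thus a closed set is a configuration exactly when it omits at least $N$ guards.

The graph is acyclic, the guards are sources, and $|V|=4L+N(1+q^2+mq)$. Deleting the $4L=20D$ hubs leaves stars centered at the element vertices, together with isolated guards. Listing these stars one after another and adding the hubs to every bag gives a path decomposition of width at most $20D+1$.

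### 2.2 Analysis

Every vertex is an ancestor of some item. Hence a family of configurations covers $V$ as soon as it covers the items.

**Observation 2.2.** *Let $Q$ be a cell of index $j$. The guard $g(x',Q)$ is an ancestor of the item $(x,\theta)$ if and only if (i) $\theta\notin Q$, or (ii) $x'=x$ and $x\notin S_j$.*

*Proof.* A path from a guard to an item has exactly one inner vertex, which is a hub or an element vertex. Let $Q=(j,\alpha)$. A path through a hub exists exactly when $\theta(z)=1-\alpha(z)$ for some $z\in I_j$, which is (i). A path through an element vertex exists exactly when (ii) holds. ∎

**Lemma 2.3.** *For each cell $Q$ of index $j$, the set $C_Q=\mathrm{Anc}(S_j\times Q)$ is a configuration. Consequently, $\mathrm{OPT}\le q\tau$.*

*Proof.* By Observation 2.2, $C_Q$ contains none of the $N$ guards of $Q$, so it is a configuration. Take $C_Q$ for every cell whose index belongs to a fixed optimal set cover. The cells of each index partition $\Theta$, so these $q\tau$ configurations cover all items. ∎

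**Lemma 2.4.** *From a cover by $t$ configurations, one can compute in polynomial time a set cover of size at most $t/q$.*

*Proof.* Call a cell *open* in a configuration $C$ if $C$ omits at least one guard of that cell. Every configuration has an open cell. By Observation 2.2(i), if $(x,\theta)\in C$, then $\theta$ lies in every cell that is open in $C$. We distinguish two kinds of configurations.

- $C$ is *pure* if exactly one cell $Q$ is open in it. Then $C$ omits all $N$ guards of $Q$. Let $j$ be the index of $Q$. By Observation 2.2, all items of $C$ lie in $S_j\times Q$. We say that $C$ *names* $j$.
- $C$ is *mixed* if at least two cells are open in it.

Say that $C$ *touches* $\theta$ if it contains an item $(x,\theta)$. By Observation 2.1, the points touched by a pure configuration have measure at most $1/q$. Those touched by a mixed configuration have measure at most $1/(mq)$.

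For each $\theta$, define $F_\theta\subseteq[m]$ as follows. If some mixed configuration of the cover touches $\theta$, let $F_\theta=[m]$. Otherwise, let $F_\theta$ consist of the indices named by the configurations of the cover that touch $\theta$. In both cases $\{S_j:j\in F_\theta\}$ covers $U$. In the second case this is because each item $(x,\theta)$ lies in a pure configuration, and that configuration names a set containing $x$.

Suppose the cover has $t_1$ pure and $t_2$ mixed configurations. For a uniformly random $\theta$,
$$\mathbb E\,|F_\theta|\le \frac{t_1}{q}+m\cdot\frac{t_2}{mq}=\frac tq .$$
We return the smallest of the $q^2$ sets $F_\theta$. ∎

Theorem 1.3 follows from Section 2.1 and Lemmas 2.3 and 2.4.

### 2.3 The Lower Bounds

**Proof of Theorem 1.4 (lower bound):** The bound is trivial for $w\le20$. Otherwise, let $D=\lfloor(w-1)/20\rfloor\ge w/20-1$ and $m=2^D$. Let $U$ consist of all $(m/2)$-element subsets of $[m]$, and let $S_j=\{x\in U:j\in x\}$. Any $m/2$ of these sets miss the element formed by the other $m/2$ indices. Hence $\tau>m/2$.

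The resulting CPO instance has treewidth at most $w$ and $\mathrm{OPT}>qm/2$. Assign weight $2/m$ to $C_Q$ for each of the $mq$ cells $Q$. Every item lies in $C_Q$ for $m/2$ cells, so this is a fractional cover and $\mathrm{LP}\le2q$. The gap exceeds $m/4\ge2^{w/20-3}$. ∎

The hardness results use two more lemmas, proved in Appendices A and B.

**Lemma 2.5.** *Consider an acyclic instance with sizes in $\{0,1\}$, in which every vertex of size 1 is a source, together with a path decomposition of width $w$. In polynomial time one can construct a plain instance with the same optimum and at least as many vertices, together with a path decomposition of width at most $3w+4$.*

**Lemma 2.6.** *Fix rationals $a,b\in(0,1)$. Given a 3SAT formula $\varphi$ of sufficiently large length $n$, one can in time $2^{O(n^{a+2b})}$ either conclude that $\varphi$ is unsatisfiable, or construct an integer $\tau_0$ and a feasible Set Cover instance with the following properties.*

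- *There are $m=n^{O(1)}$ sets and $N=2^{\lceil n^{a+2b}\rceil}$ elements.*
- *If $\varphi$ is satisfiable, then $\tau\le\tau_0$. Otherwise, $\tau>n^a\tau_0$.*

Apply Lemma 2.6, Theorem 1.3 and Lemma 2.5 in turn. Unless $\varphi$ has already been found unsatisfiable, in time $2^{O(n^{a+2b})}$ we obtain a plain instance and a path decomposition of width $w$, where
$$\log|V|=\Theta(n^{a+2b}),\qquad w\le c_1\log n. \tag{1}$$
Here $c_1$ depends only on $a$ and $b$. An $n^a$-approximate cover of this instance decides $\varphi$, because its cardinality is at most $n^aq\tau_0$ if and only if $\varphi$ is satisfiable.

Fix a rational $\beta\in(0,1)$ such that 3SAT has no $2^{O(n^\beta)}$-time algorithm. The existence of $\beta$ is all we use from ETH. Under ETH one can take $\beta=1/4$, since a formula with $v$ variables and no repeated clauses has length $O(v^3\log v)$.

**Proof of Theorem 1.1:** Let $a=b=\beta/4$ and $\gamma=a/c_1$. By (1), $2^{\gamma w}\le n^a$. An algorithm as in the theorem would therefore decide $\varphi$ in time
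$$|V|^{O(n^a)}=2^{O(n^{2a+2b})}=2^{O(n^\beta)},$$
contradicting the choice of $\beta$. ∎

**Proof of Theorem 1.5, parts 1 and 2:** For part 1, we may assume that $\eta$ is rational. Let $a=\beta/4$ and $b=\eta a/4$. Then $(a+2b)(1-\eta)<a$. By (1), we have $w=O(\log\log|V|)$, and $(\log|V|)^{1-\eta}\le n^a$ for large $n$. A polynomial-time algorithm with this ratio would decide $\varphi$ in time $2^{O(n^\beta)}$.

For part 2, it is NP-hard to approximate Set Cover within $\frac12\ln M$, where $M$ is the size of the instance [3, Corollary 1.5]. Theorem 1.3 and Lemma 2.5 give a plain instance with optimum $q\tau$, pathwidth $O(\log m)$, and $m\le|V|\le M^{O(1)}$. The pathwidth is thus $O(\log|V|)$, and $c'\log|V|\le\frac12\ln M$ for a small enough constant $c'$. ∎

## 3 Approximation Algorithm for Small Treewidth

In this section $G$ may have cycles and arbitrary sizes. Call $K\subseteq V$ *light* if $s(\mathrm{Anc}(K))\le k$, and *heavy* otherwise. Every singleton is light, since a cover exists. For nonempty $K$, let
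$$R(K)=\mathrm{Anc}(K)\setminus\bigcap_{x\in K}\mathrm{Anc}(x).$$
These are the vertices needed by some, but not all, members of $K$.

### 3.1 The Algorithm

Let $T$ be the decomposition tree, and let $B_u$ be the bag of node $u$. For each $v\in V$, attach a new leaf with bag $\{v\}$ to a node whose bag contains $v$. Call this leaf the *home* of $v$. By splitting nodes into copies, we may assume that $T$ has maximum degree at most 3.

A *piece* $P$ is a connected set of nodes of $T$. Its *degree* is the number of edges of $T$ that leave it. Its *boundary* $\partial P$ is the union of $B_u\cap B_{u'}$ over these edges $uu'$. Partition the vertices whose home is in $P$ into *classes*, putting $x$ and $x'$ together when
$$\mathrm{Anc}(x)\cap\partial P=\mathrm{Anc}(x')\cap\partial P.$$

**Algorithm 1.**

1. Start with every node of $T$ as a separate piece.
2. While there are two adjacent pieces whose union has degree at most 2 and only light classes, merge them.
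3. Output $\mathrm{Anc}(K)$ for every class $K$ of every piece.

There are fewer merges than nodes of $T$, and a piece has at most $|V|$ classes. So the running time is polynomial, independently of $w$.

A piece that was never merged is the home of at most one vertex. A merged piece has $|\partial P|\le2(w+1)$. Hence every final piece has at most $4^{w+1}$ classes, all of them light, and the output is a feasible cover.

### 3.2 Analysis

It remains to bound the number of final pieces.

**Lemma 3.1.** *If $K$ and $K'$ are classes of disjoint pieces, then $R(K)\cap R(K')=\emptyset$.*

*Proof.* Let $K$ be a class of $P$. It suffices to show that vertices of $R(K)$ occur only in bags of $P$.

Suppose that $v\in\mathrm{Anc}(x)$ for some $x\in K$, and that $v$ occurs in a bag outside $P$. Take a directed path from $v$ to $x$. Each vertex of the path occupies a subtree of $T$, and consecutive subtrees intersect. Their union contains the home of $x$ and a node outside $P$. So one of these subtrees contains an edge leaving $P$, and the corresponding vertex $z$ lies in $\partial P\cap\mathrm{Anc}(x)$.

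By the definition of classes, $z$ is an ancestor of every member of $K$. The same then holds for $v$, so $v\notin R(K)$. ∎

**Lemma 3.2.** *Let $\mathcal C$ be a family of configurations, with nonempty subfamilies $\mathcal N_1,\dots,\mathcal N_t$. Let $Z_j=\bigcap\mathcal N_j$ and $d_j=k-s(Z_j)$. Suppose that the sets $X_j\subseteq(\bigcup\mathcal N_j)\setminus Z_j$ are pairwise disjoint and have positive size. Then every $d_j$ is positive, and*
$$\sum_{j=1}^t \frac{s(X_j)}{d_j}\le2|\mathcal C|.$$

*Proof.* Some member of $\mathcal N_j$ contains both $Z_j$ and a vertex of $X_j$ of positive size. Hence $d_j>0$.

Give each pair $e=\{C,C'\}$ in $\mathcal C$ the length $\ell(e)=k-s(C\cap C')$. Let $\Delta_e$ be the symmetric difference of $C$ and $C'$. Both configurations have size at most $k$, so $s(\Delta_e)\le2\ell(e)$.

Let $M$ be a minimum spanning tree for these lengths. Every pair within $\mathcal N_j$ has length at most $d_j$. By minimality, the path in $M$ between such a pair uses only edges of length at most $d_j$.

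Each $v\in X_j$ belongs to one member of $\mathcal N_j$ and is missing from another. Therefore $v\in\Delta_e$ for some $e\in M$ with $\ell(e)\le d_j$. If $s(v)>0$, then also $\ell(e)>0$. It follows that
$$\frac{s(X_j)}{d_j}\le\sum_{e\in M:\ \ell(e)>0}\frac{s(X_j\cap\Delta_e)}{\ell(e)}.$$
Now sum over $j$. Since the sets $X_j$ are disjoint, each edge contributes at most $s(\Delta_e)/\ell(e)\le2$. ∎

**Lemma 3.3.** *If $K_1,\dots,K_t$ are heavy and the sets $R(K_j)$ are pairwise disjoint, then $t\le16\cdot\mathrm{LP}$.*

*Proof.* Let $y$ be an optimal fractional cover, so that $y_C\le1$ for all $C$. Draw two independent families $\mathcal C_1$ and $\mathcal C_2$, each including every configuration $C$ independently with probability $y_C$. Each family covers any given vertex with probability at least $1-1/e>1/2$.

Fix $j$ and write $A=\mathrm{Anc}(K_j)$. We define a random variable $\phi_j\in[0,1]$. If no member of $\mathcal C_1$ meets $K_j$, put $\phi_j=0$. Otherwise, let $C_0$ be the first such member in a fixed order, and let $Y=A\setminus C_0$. Since $K_j$ is heavy,
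$$s(Y)>k-s(A\cap C_0)\ge0. \tag{2}$$
Let $\mathcal N_j$ consist of $C_0$ and all members of $\mathcal C_2$ that meet $K_j$. Put
$$\phi_j=\frac{s\big(Y\cap\bigcup\mathcal N_j\big)}{s(Y)}.$$

Every $v\in Y$ is an ancestor of some $x\in K_j$, and $v\in\bigcup\mathcal N_j$ whenever $\mathcal C_2$ covers $x$. So $\phi_j$ has conditional expectation at least $1/2$ given any $\mathcal C_1$ for which $C_0$ exists. Thus $\mathbb E\,\phi_j\ge1/4$.

Suppose that $\phi_j>0$. Let $Z_j=\bigcap\mathcal N_j$ and $X_j=(A\cap\bigcup\mathcal N_j)\setminus Z_j$. Each member of $\mathcal N_j$ meets $K_j$, so it contains all common ancestors of $K_j$. Hence $X_j\subseteq R(K_j)$.

Put $u=s((A\cap C_0)\setminus Z_j)$. From $Z_j\subseteq C_0$ and (2), we get
$$s(X_j)=u+\phi_j\,s(Y)>0,\qquad k-s(Z_j)\le k-s(A\cap C_0)+u<s(Y)+u.$$
Therefore $s(X_j)\ge\phi_j\,(k-s(Z_j))$.

Apply Lemma 3.2 to $\mathcal C_1\cup\mathcal C_2$ and the indices with $\phi_j>0$. It gives $\sum_j\phi_j\le2|\mathcal C_1\cup\mathcal C_2|$. Taking expectations, we obtain $t/4\le4\cdot\mathrm{LP}$. ∎

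**Proof of Theorem 1.2:** Let $p$ be the number of final pieces. We show that $p\le192\cdot\mathrm{LP}$. This is clear for $p=1$, so assume $p\ge2$.

Contracting the pieces gives a tree on $p$ nodes with maximum degree at most 3. Call an edge of this tree *thin* if the degrees of its endpoints sum to at most 4. Equivalently, the union of its two pieces has degree at most 2.

Let $g$ be the number of thin edges, and let $p_3$ be the number of nodes of degree 3. If $p\ge3$, each of the $p_3+2$ leaves has its own thin edge, so $g\ge p_3+2$. Every edge that is not thin meets a node of degree 3, so $g\ge p-1-3p_3$. Adding three times the first inequality to the second gives $4g\ge p$. This also holds for $p=2$.

The tree is 3-edge-colorable, so it has a matching of at least $p/12$ thin edges. For each matched edge, the union of its two pieces has a heavy class, since the algorithm did not merge them. These unions are pairwise disjoint pieces. Lemmas 3.1 and 3.3 now give $p/12\le16\cdot\mathrm{LP}$.

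The output therefore has at most $192\cdot4^{w+1}\,\mathrm{LP}\le4^{w+5}\,\mathrm{LP}$ configurations. ∎

This also proves the upper bound in Theorem 1.4.

**Proof of Theorem 1.5, part 3:** Compute a tree decomposition of width $O(\log|V|)$ in polynomial time [10]. Then repeatedly choose a configuration that contains the most uncovered vertices. This is the greedy Set Cover algorithm, whose ratio is at most $1+\ln|V|$ [9].

Each choice is made by a standard dynamic program. A state consists of a node, the chosen subset of its bag, and the number of uncovered vertices chosen in its subtree. For each state we store the minimum total size. Closure imposes one constraint per arc, which is checked in a bag containing that arc. There are $2^{O(\log|V|)}|V|^{O(1)}$ states, so the running time is polynomial. ∎

## 4 Open problems

The constants in our exponents are far apart. It would be interesting to find the correct base of the integrality gap, which lies between $2^{1/20}$ and $4$.

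Our reduction depends on the exact capacity. In Section 2.1, increasing $k$ by a factor $1+1/(mq-1)$ makes all of $V$ a configuration. If the capacity may be exceeded by a fixed factor $1+\varepsilon$, is a ratio polynomial in $w$ achievable in time $2^{O(w)}|V|^{O(1)}$?

The reduction also uses directed paths with two arcs. We do not know whether Theorem 1.1 holds when every vertex is a source or a sink. This case includes the hypergraph covering problem proposed in [4], with $w$ the treewidth of the incidence graph.

## A Unit Sizes and Bounded Vertex Degrees

A degree reduction for RCP, based on binary trees, appears in [4]. To control the width, we instead use paths that follow the given decomposition.

**Proof of Lemma 2.5:** Order the arcs by the first bag that contains both endpoints, breaking ties arbitrarily. Let $M=|V|+2|E|+1$. Replace each vertex $v$ by a directed path $P_v$ consisting of the following, in this order:

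1. a *tail* of $M\cdot s(v)$ new vertices;
2. one *in-port* for each arc entering $v$, in arc order;
3. the vertex $v$ itself;
4. one *out-port* for each arc leaving $v$, in arc order.

Replace each arc $(u,v)$ by an arc from its out-port on $P_u$ to its in-port on $P_v$. Give every vertex size 1, and set the capacity to $k'=Mk+M-1$. The new graph is acyclic, and its in-degrees and out-degrees are at most 2.

If $C$ is a configuration of the original instance, then $\bigcup_{v\in C}P_v$ is closed and has at most $Ms(C)+M-1\le k'$ vertices. Conversely, let $C'$ be a configuration of the new instance. The set $C=C'\cap V$ is closed in $G$, and $C'$ contains the tails of all its vertices. Thus $Ms(C)\le k'$, which gives $s(C)\le k$. Both maps take covers to covers, so the optima are equal.

To build the decomposition, scan the original bags in order. For each vertex $v$ of the current bag, keep $v$, its most recently introduced in-port, and its most recently introduced out-port. When an arc is reached, add its two ports and then discard the ports they supersede.

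A vertex $v$ with a nonempty tail is a source of $G$, so its tail attaches directly to $v$. Traverse this tail when $v$ first appears, keeping two of its vertices at a time. Every arc then lies in a bag, every vertex occupies consecutive bags, and each bag has at most $3(w+1)+2$ vertices. ∎

## B Set Cover with Few Sets

Nelson [13] studied the hardness of Set Cover in terms of the number of sets, using subexponential-time reductions from the Label Cover instances of Dinur and Safra [2]. Lemma 2.6 is a statement of this kind, derived from later PCP theorems. We include the proof because we need its particular parameters.

A *Label Cover* instance is a bipartite multigraph with edge set $F$, a left alphabet $\Sigma_A$, a right alphabet $\Sigma_B$, and a possibly partial map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ maps the label of its left endpoint to the label of its right endpoint $r(e)$. The *value* is the largest fraction of edges satisfied by a labeling. We use two published results.

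**Theorem B.1** (Moshkovitz and Raz [11], with error $n^{-\delta}$). *There is a constant $c\ge1$ such that the following holds for every constant $\delta\in(0,1/c]$. A 3SAT formula of sufficiently large length $n$ can be reduced to Label Cover with $|F|,|\Sigma_B|\le n^c$ and $\log|\Sigma_A|\le n^{c\delta}$, in time polynomial in $n$ and $|\Sigma_A|$. The value is 1 if the formula is satisfiable, and at most $n^{-\delta}$ otherwise.*

**Theorem B.2** (Dinur and Steurer [3, Corollary 1.3]). *If a Label Cover instance has value at most $\varepsilon$, then its $t$-fold parallel repetition has value at most $(4\varepsilon)^{t/4}$.*

**Proof of Lemma 2.6:** Following [3], combine the two theorems. Take $\delta=b/(2c)$ and $t=\lceil8/\delta\rceil$. For large $n$, in time $2^{O(n^b)}$ we obtain an instance with $|F|,|\Sigma_B|\le n^{O(1)}$ and $|\Sigma_A|\le2^{n^b}$. Its value is 1 if $\varphi$ is satisfiable, and at most $1/n$ otherwise. Put
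$$\rho=n^a,\qquad d=\lfloor n^b\rfloor+1,\qquad \tau_0=|F|.$$

*The instance.* A *pattern* is a sequence $((f_i,\Lambda_i))_{i\in[d]}$ with $f_i\in F$, $\Lambda_i\subseteq\Sigma_B$ and $|\Lambda_i|\le2\rho$. It is *forbidden* if some left vertex $u$ has edges $e_1,\dots,e_d$, not necessarily distinct, such that

- $r(e_i)=r(f_i)$ for all $i$, and
- no $\sigma\in\Sigma_A$ satisfies $\pi_{e_i}(\sigma)\in\Lambda_i$ for all $i$.

The elements are the forbidden patterns. For each $(f,\lambda)\in F\times\Sigma_B$ there is a set $S_{f,\lambda}$. It consists of the forbidden patterns that have $f_i=f$ and $\lambda\notin\Lambda_i$ for some $i$.

The number of patterns is at most
$$\big(|F|\,(|\Sigma_B|+1)^{2\rho}\big)^d=2^{O(n^{a+b}\log n)},$$
which is less than $N$ for large $n$. Each pattern can be tested by enumeration in time $2^{O(n^b\log n)}$. Add dummy elements, each belonging to all sets, until there are exactly $N$ elements. The construction meets the stated bounds on size and time.

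*Completeness.* Suppose that a labeling $\psi$ satisfies all edges. Choose $S_{f,\psi(r(f))}$ for each $f\in F$. If a forbidden pattern were uncovered, then $\psi(r(f_i))\in\Lambda_i$ for all $i$. The label $\sigma=\psi(u)$ would then contradict the definition of a forbidden pattern. Thus $\tau\le\tau_0$. In particular, if some element belongs to no set, we may report that $\varphi$ is unsatisfiable.

*Soundness.* Suppose there is a cover with at most $\rho|F|$ sets. Let $\Lambda(f)$ be the set of labels $\lambda$ for which $S_{f,\lambda}$ is chosen. For each non-isolated right vertex $v$, let $f_v$ be an incident edge that minimizes $|\Lambda(f)|$, and put $\Lambda_v=\Lambda(f_v)$. Then
$$\sum_{e\in F}|\Lambda_{r(e)}|\le\rho|F|.$$
So at least half of the edges are *short*, meaning that $|\Lambda_{r(e)}|\le2\rho$.

Let $u$ be a left vertex with at least one short edge. We claim that some label $\sigma_u$ satisfies $\pi_e(\sigma_u)\in\Lambda_{r(e)}$ for at least half of the short edges $e$ at $u$.

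If not, draw $d$ of these edges independently and uniformly. Each label meets the condition on all $d$ edges with probability at most $2^{-d}<1/|\Sigma_A|$. Hence there are short edges $e_1,\dots,e_d$ at $u$ such that no label meets the condition on all of them. The pattern $((f_{r(e_i)},\Lambda_{r(e_i)}))_{i\in[d]}$ is then forbidden. No chosen set contains it, by the definition of $\Lambda(\cdot)$. This contradiction proves the claim.

Give each such $u$ the label $\sigma_u$. Give each right vertex $v$ with $\Lambda_v\neq\emptyset$ a uniformly random label from $\Lambda_v$, and label the remaining vertices arbitrarily. The expected fraction of satisfied edges is at least
$$\frac12\cdot\frac12\cdot\frac1{2\rho}=\frac1{8n^a},$$
which exceeds $1/n$ for large $n$. Therefore $\varphi$ is satisfiable. ∎
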